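\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\DeclareMathOperator{\csp}{CSP}
\DeclareMathOperator{\vcsp}{VCSP}
\DeclareMathOperator{\med}{median}
\DeclareMathOperator{\lcm}{lcm}

\title{Piecewise Linear Homogeneous Constraints\\ over the Integers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over the rationals, constraint satisfaction problems for a finite piecewise
linear homogeneous (PLH) language reduce to a sample domain of polynomial
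size. This makes max-closed PLH constraints and submodular PLH cost functions
tractable. We ask what remains when variables may be required to be integers,
so that small samples need not exist. We show that, for every fixed finite set
of PLH relations, the fixed point of integer bound propagation can be computed
in polynomial time. The analysis rests on Baker's theorem on linear forms in
logarithms. It follows that mixed-integer satisfiability is in P if the
relations are all preserved by max, all by min, or all by the median. Over the
positive integers, for finite PLH languages that contain $1$, $<$, $\le$ and
$y=2x$, every other case is NP-complete. Finally, minimisation with integer
variables is in P for finite submodular PLH languages that compare variables
only with ratios $\pm1$, whereas every larger group of ratios admits an NP-hard
submodular language.
\end{abstract}

\section{Introduction}

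A \emph{constraint satisfaction problem (CSP)} asks for values of finitely many
variables that satisfy given constraints. In a \emph{valued} CSP (VCSP) the
constraints are replaced by cost functions, whose sum must not exceed a given
threshold. In both cases one fixes the set of allowed constraints or cost
functions, called the language, and asks how the complexity depends on it.

Bodirsky, Mamino and Viola~\cite{BMV,BMV2} studied this question for
\emph{piecewise linear homogeneous (PLH)} languages over $\Q$. These are built
from comparisons of a variable with a constant or with a rational multiple of
another variable. They proved that every finite PLH language has an efficient
\emph{sampling algorithm}: the search can be confined to polynomially many
values. From this they obtained polynomial-time algorithms for max-closed PLH
constraints and for submodular PLH cost functions.

Every unary constraint is max-closed and submodular, and the constraints
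$x\in D$, for finite $D$, are part of their framework. We ask whether the two
tractability results survive when $x\in\Z$ is allowed as well.

\begin{example}
A workshop assembles $x$ devices. It needs either more than $\frac32x$ sheets
of one material, or at least $\frac52x$ sheets of another. If it buys $y$ and
$z$ sheets, respectively, then the constraint is
\[2y>3x\ \vee\ 2z\ge5x .\]
This relation is PLH and max-closed, and the intended values of $x,y,z$ are
integers.
\end{example}

There are reasons to expect a negative answer. Over the integers, order and
doubling define any $m$-bit number with $O(m)$ variables, so samples must be
exponentially large. Integer feasibility is NP-complete already for
two-variable inequalities that are both max-closed and
min-closed~\cite{Lagarias}, and the general algorithms for this problem are
pseudo-polynomial~\cite{HN,BR}. The natural algorithm for max-closed
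constraints is \emph{bound propagation}, which tightens the bounds on the
variables until nothing changes. It can take exponentially many steps, and
computing its fixed point is NP-hard for linear constraints~\cite{BKNV}.

In this paper we show that, for every fixed finite set of PLH relations, the
fixed point of integer bound propagation can nevertheless be computed in
polynomial time (Theorem~\ref{thm:prop} in Section~\ref{sect:csp}). The reason
is number-theoretic. By Baker's theorem, the product of the coefficients along
a cycle of constraints either equals $1$ or is at least inverse-polynomially
far from $1$. So, as long as each bound changes by a small factor only, the
constraints behave like order constraints on arithmetic progressions, and for
those we can skip exponentially many steps at once. As a consequence, a finite
PLH language that is preserved by max, by min, or by the median remains
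tractable when any subset of the variables may be declared integral
(Theorem~\ref{thm:csp}).

The answer for submodular cost functions is different. They remain tractable if
variables are compared only with ratios $\pm1$. But for every rational $c>1$ it
is NP-hard to minimise a linear function over the integers subject to
constraints $x<y$, $x\le y$ and $y=cx$ (Theorem~\ref{thm:vcsp} in
Section~\ref{sect:vcsp}). In Section~\ref{sect:dich} we classify the finite PLH
languages of relations over the positive integers that contain $1$, $<$, $\le$
and $y=2x$: the CSP is in P if the language is preserved by max, min, or the
median, and NP-complete otherwise. Open problems are collected in
Section~\ref{sect:concl}.

\section{Valued Constraint Satisfaction Problems}

A \emph{language} $\Gamma$ over $D\subseteq\Q$ is a set of \emph{cost
functions} $f\colon D^k\to\Q\cup\{+\infty\}$, of arbitrary arities $k$.

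\begin{definition}
Let $\Gamma$ be a finite language. An instance of $\vcsp(\Gamma)$ consists of
variables $x_1,\dots,x_n$, a sum of cost functions from $\Gamma$ applied to
these variables, and a threshold $\theta\in\Q\cup\{+\infty\}$. A
\emph{solution} is a point of $D^n$ at which the sum is finite and at most
$\theta$. The task is to decide whether there is a solution.
\end{definition}

We identify a relation with the cost function that is $0$ on the relation and
$+\infty$ elsewhere. If $\Gamma$ consists of relations, then the problem is
denoted by $\csp(D;\Gamma)$. Numbers are written in binary, and the
\emph{size} of a number or vector is its bit length. We write
$\N=\{1,2,\dots\}$.

Tuples are compared componentwise, and operations are applied to them
componentwise. An operation $g$ \emph{preserves} a relation $R$ if it maps
tuples of $R$ to a tuple of $R$; we then also call $R$ \emph{$g$-closed}. A
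\emph{polymorphism} of a structure is an operation that preserves all its
relations. The operation $\med$ returns the middle one of three numbers. A cost
function $f$ is \emph{submodular} if, for all $x,y$,
\[f(\max(x,y))+f(\min(x,y))\le f(x)+f(y).\]

\section{Cost Functions with Integer Variables}

\subsection{Piecewise Linear Homogeneous Functions}

A relation or cost function over $\Q$ is \emph{PLH} if it is first-order
definable in $(\Q;<,1,(c\cdot)_{c\in\Q})$. An \emph{atom} is a formula
$x_i\mathrel\sigma cx_j$ or $x_i\mathrel\sigma d$, where
$\sigma\in\{<,=,>\}$, $c\in\Q\setminus\{0\}$ and $d\in\Q$. We call $c$ a
\emph{ratio} and $d$ a \emph{constant}.

By quantifier elimination~\cite[Theorem~3.4]{BMV}, every PLH cost function has
a \emph{presentation} by finitely many disjoint cases. Each case is a
conjunction of atoms, on which the function is constant or a rational multiple
of one variable. Outside these cases the function is $+\infty$. We fix a
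presentation for each cost function under consideration.

For a finite set $S$ of primes, an \emph{$S$-unit} is a number
$\pm\prod_{p\in S}p^{e_p}$ with all $e_p\in\Z$. We always assume that $2\in S$.
For every finite PLH language there is an $S$ such that all ratios and all
non-zero constants are $S$-units; we call such an $S$ \emph{suitable}. The
unary relation $\Z$, viewed as a cost function, is denoted by $\chi_\Z$.

\subsection{Small Solutions}

\begin{lemma}\label{lem:small}
Let $\Gamma$ be a finite PLH language and let $S$ be suitable. From an instance
of $\vcsp(\Gamma\cup\{\chi_\Z\})$ one can compute in polynomial time positive
integers $U$ and $M$, with $M$ an $S$-unit, such that if the instance has a
solution, then it has one with all values in $\frac1M\Z\cap[-U,U]$.
\end{lemma}

\begin{proof}
A solution $x$ selects one case for each summand. Let $\Sigma$ consist of the
atoms of these cases and, if $\theta$ is finite, the linear inequality saying
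that the cost is at most $\theta$. Every point that satisfies $\Sigma$ and the
integrality constraints is a solution.

Let $P$ be the polyhedron obtained by making the strict inequalities of
$\Sigma$ weak. By \cite[Theorem~10.2]{Schrijver} and Carath\'eodory's theorem,
$x=v+\sum_{j=1}^n t_jr_j$ with $t_j\ge0$, where $v$ is a convex combination of
points of $P$ of polynomial size, and the $r_j$ are integer vectors of
polynomial size in the recession cone of $P$. Reduce each positive $t_j$ modulo
$1$ to a number in $(0,1]$. This changes $x$ by an integer vector. It preserves
$\Sigma$, because the slack of an inequality is a sum of non-negative
contributions of $v$ and the $t_jr_j$, and positive contributions stay
positive. So we can fix the integer variables to values of polynomial size.
The remaining linear system then has a solution $a$ of polynomial size.

Join two variables if they occur in a common equation of $\Sigma$. On a
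connected component that contains an integer variable or an equation $x_i=d$,
the denominators of $a$ are $S$-units. On any other component the equations are
homogeneous. Unless $a$ vanishes there, multiply its values on the component by
a factor close to $1$ that makes one of them dyadic. Choose the factor on a
side of $1$ where the cost does not increase. Since $a$ has polynomial size,
dyadic numbers of polynomial size suffice to preserve all strict inequalities.
We obtain a solution whose denominators are $S$-units and whose size is at most
$q$, for a fixed polynomial $q$ in the input length. Take $U=2^q$ and
$M=\prod_{p\in S}p^q$.
\end{proof}

In particular, $\vcsp(\Gamma\cup\{\chi_\Z\})$ is in NP.

\subsection{Failure of Sampling}

A \emph{$d$-sample} of a structure is a finite structure in which the same CSP
instances with at most $d$ variables are satisfiable~\cite{BMT,BMV}.

\begin{example}\label{ex:const}
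Consider the relations $x=1$, $x<y$ and $y=2x$ over $\Z$ or $\N$. If two
variables are forced to the values $a$ and $a+1$, then three more can be forced
to $2a$, to $2a+2$, and to the integer strictly between these. Starting from
$(1,2)$, we obtain for each $1\le a\le2^m$ an instance $\phi_a$ with at most
$3m+2$ variables that forces a variable $x$ to be $a$. Each $\phi_a$ is
satisfiable. For $a\ne b$, the union of copies of $\phi_a$ and $\phi_b$ that
share only $x$ is not. Hence every $(6m+4)$-sample has at least $2^m$ elements.
\end{example}

\section{Tractability of Max-Closed Integer Constraints}\label{sect:csp}

This section proves the following result.

\begin{theorem}\label{thm:csp}
Let $\Gamma$ be a finite set of PLH relations and let
$g\in\{\max,\min,\med\}$.
\begin{enumerate}
\item If $g$ preserves every relation of $\Gamma$, then
$\csp(\Q;\Gamma\cup\{\Z\})$ is in P.
\item Let $\Gamma|_\Z$ consist of the restrictions to $\Z$ of the relations of
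$\Gamma$. If $g$ preserves every relation of $\Gamma|_\Z$, then
$\csp(\Z;\Gamma|_\Z)$ is in P.
\end{enumerate}
\end{theorem}

Without integer variables, the first item is due to~\cite{BMV} for max and min,
and to~\cite{BM} for the median. Over the integers, polynomial-time algorithms
are known for two-variable inequalities with coefficients $\pm1$~\cite{JMSY},
for two-variable equations with bounds~\cite{BNO}, and for max-closed languages
definable in $(\Z;<)$~\cite{BMM}. None of these three results allows an
inequality such as $2x<3y$.

We derive Theorem~\ref{thm:csp} from a statement that needs no closure
assumption. In this statement the constraints are part of the input, and only
the set $S$ of primes and an arity bound $k$ are fixed.

\begin{definition}
An \emph{$S$-system} is a finite set of constraints on integer variables
$x_1,\dots,x_n$. Each constraint involves at most $k$ variables and is given as
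a disjunction of conjunctions of atoms whose ratios are $S$-units. The
constants are arbitrary rationals.

A \emph{box} is a product of $n$ non-empty finite intervals of integers. A box
$B$ is \emph{consistent} if, for every constraint, every variable $x_i$ of the
constraint, and each endpoint $e$ of the interval of $x_i$, some point of $B$
with $x_i=e$ satisfies the constraint. Such a point is a \emph{support} of $e$.
\end{definition}

The fixed point of bound propagation, started from a box $B_0$, is the largest
consistent box contained in $B_0$.

\begin{theorem}\label{thm:prop}
Fix $S$ and $k$. There is a polynomial-time algorithm that, given an $S$-system
and a box $B_0$, computes the largest consistent box contained in $B_0$, or
reports that $B_0$ contains no consistent box.
\end{theorem}

We first draw the consequences. The argument for max and min is that of Jeavons
and Cooper~\cite{JC}. The one for the median adapts the limited backtracking
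used for 2-SAT and for two-variable integer programs~\cite{EIS,BR}.

\begin{corollary}\label{cor:uniform}
Fix $S$, $k$ and $g\in\{\max,\min,\med\}$. Given a box $B_0$ and an $S$-system
whose constraints are $g$-closed over $\Z$, one can decide in polynomial time
whether $B_0$ contains a solution.
\end{corollary}

\begin{proof}
A solution is a consistent box with one point. If $g=\max$, then the greatest
point of a consistent box is a solution: on the variables of each constraint it
is the maximum of the supports of the upper endpoints. So
Theorem~\ref{thm:prop} decides the problem. The case $g=\min$ is symmetric.

Let $g=\med$. We claim that if the system has a solution $a$, then every
consistent box $B$ contains a solution. Let $a'$ be the point of $B$ nearest to
$a$, and fix a constraint. By the Baker--Pixley theorem~\cite{BP}, a
median-closed relation contains a tuple as soon as any two of its entries can
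be matched by a tuple of the relation. So consider variables $x_i,x_j$ of the
constraint. If $a'_i=a_i$ and $a'_j=a_j$, use $a$. Otherwise, say that
$a'_i\ne a_i$. Then $a'_i$ is an endpoint, with a support $s$. Let $t$ be a
support of the upper endpoint for $x_j$ if $a_j\ge s_j$, and of the lower
endpoint otherwise. Then $\med(a_j,s_j,t_j)=a'_j$. Also
$\med(a_i,s_i,t_i)=a'_i$, because $s_i=a'_i$ lies between $a_i$ and $t_i$. The
tuple $\med(a,s,t)$ proves the claim.

Start with $B_0$ and repeatedly halve one of the intervals. Continue with a
half that contains a consistent box, and reject if neither does. When one point
is left, test whether it is a solution. If $B_0$ contains a solution, then by
the claim so does every box that is chosen.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:csp}]
Let $S$ be suitable and take $U,M$ from Lemma~\ref{lem:small}. For the second
item, apply Corollary~\ref{cor:uniform} with all intervals equal to $[-U,U]$.
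For the first, substitute $x_i=x_i'/M$ with integer variables $x'_i$. This
leaves the ratios unchanged. A constraint $x_i\in\Z$ becomes $x'_i=Mx''_i$ for
a new integer variable $x_i''$; it is $g$-closed and its ratio is an $S$-unit.
Apply Corollary~\ref{cor:uniform} with all intervals equal to $[-MU,MU]$.
\end{proof}

Two-variable linear inequalities are median-closed (see~\cite{BM}), so we also
obtain a polynomial class of integer programs.

\begin{corollary}\label{cor:ip}
Fix $\Delta\in\N$. Feasibility is in P for integer programs that consist of
lower and upper bounds on the variables, given in binary, and inequalities
$ax+by\ge0$ or $ax+by>0$ with integers $|a|,|b|\le\Delta$.
\end{corollary}

\subsection{Order Rules on Arithmetic Progressions}

Towards Theorem~\ref{thm:prop}, we begin with a propagation process that only
compares values. Let $\mu_1,\dots,\mu_n\in\N$ be $S$-units, and let the
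variable $y_i$ range over $\mu_i\Z$, with initial value $b_i$. An \emph{order
rule} has a \emph{head} $y_i$ and is a possibly empty conjunction of conditions
$y_i<y_j$ or $y_i\le y_j$. It \emph{fires} at a point if all its conditions
hold there.

Given a set of order rules, the \emph{sweep} is the following sequence of
points $y(t)$, for integers $t\ge t_0:=\min_i b_i$. We set $y(t_0)=b$.
\emph{Round $t$} starts from $y(t)$. As long as some rule fires whose head
$y_i$ has the value $t$, we take the first such rule and increase $y_i$ by
$\mu_i$. After at most $n$ increases we arrive at $y(t+1)$. A variable whose
value is still $t$ \emph{settles} in round $t$, and it never changes again.

\begin{lemma}\label{lem:sweep}
If $y_i$ has settled before round $t$, then no rule with head $y_i$ fires at
$y(t)$. For fixed $S$, the point $y(t)$ can be computed in time polynomial in
the size of the rules, $\mu$, $b$ and $t$.
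\end{lemma}

\begin{proof}
Suppose that $y_i$ settles in round $s$. At the end of that round, each rule
with head $y_i$ has a false condition, which compares $y_i$ with some
$y_j\le s$. Neither variable changes afterwards. This proves the first
statement.

By induction on $t$, a variable that has not settled before round $t$ satisfies
\begin{equation}\label{eq:unsettled}
y_i(t)=\max\bigl(b_i,\ \mu_i\lceil t/\mu_i\rceil\bigr).
\end{equation}
It therefore suffices to find the rounds in which variables settle. Suppose we
know the set $A$ of variables that have settled before round $s$, and their
values. Call a set $F$ of variables outside $A$ \emph{free} if every rule with
head $y_i\in F$ has a condition $y_i\le y_j$ with $y_j\in A$, or a condition
$y_i<y_j$ with $y_j\in A\cup F$. (This is a version of the free sets of
Bodirsky and K\'ara~\cite{BK}.)

Consider a round $t\ge s$ before which only the variables of $A$ have settled.
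The set that settles in round $t$ is free. Conversely, if all members of a free
set have the value $t$ at $y(t)$, then they all settle, since none of them can
be the first to be increased.

Now let $t\ge s$ be the first round in which a non-empty set $F$ settles.
By~\eqref{eq:unsettled} and the previous paragraph, $t$ is the least multiple
of $\lcm\{\mu_i\mid y_i\in F\}$ that is at least
$\max(\{s\}\cup\{b_i\mid y_i\in F\})$. This least common multiple is already
that of at most $|S|$ of the $\mu_i$, one for each prime. Hence $t$ belongs to
an explicit list of at most $(n+1)n^{|S|}$ candidates, all at least $s$.

Go through the candidates in increasing order. For each of them, simulate one
round from the point given by~\eqref{eq:unsettled} and the values on $A$. Up to
and including $t$ this is the true point of the sweep, so the first candidate
at which a variable settles is $t$. If there is no such candidate, then no
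further variable ever settles. We repeat this at most $n$ times. Each candidate
exceeds $\max(s,b_1,\dots,b_n)$ by less than $\prod_i\mu_i$, so all numbers
have polynomial size.
\end{proof}

\subsection{Rules with Ratios}

The passage from order rules to arbitrary ratios uses the following special
case of the lower bound of Baker and Fel'dman for linear forms in logarithms.

\begin{theorem}[see {\cite[Theorem~3.1]{Baker}}]\label{thm:baker}
For every finite set $S$ of primes there is an effectively computable
$\kappa\in\N$ such that
\[\Bigl|\sum_{p\in S}e_p\log p\Bigr|\ge H^{-\kappa}\]
whenever $H\ge2$ and the $e_p$ are integers, not all zero, with $|e_p|\le H$.
\end{theorem}

Unique factorisation alone gives a bound that is exponentially small in $H$,
which would not suffice below. For an earlier use of Baker's bounds to obtain a
polynomial running time, see~\cite{ESY}.

\begin{definition}
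A \emph{rule system} consists of integer variables $z_1,\dots,z_n$, a bound
$U\in\N$, and finitely many rules. A \emph{rule} with \emph{head} $z_i$ is a
conjunction of conditions of three kinds:
\begin{itemize}
\item \emph{comparisons} $z_i<cz_j$ or $z_i\le cz_j$, where $c$ is a positive
$S$-unit;
\item \emph{caps} $z_i\le d$, where $d\in\Z$;
\item \emph{guards} $z_j\ge d$ or $z_j+z_h\ge d$, where $d\in\Z$.
\end{itemize}
Every rule contains the cap $z_i\le U$. A rule \emph{fires} if all its
conditions hold. A point of $\Z^n$ is \emph{stable} if its entries are at least
$-U$ and no rule fires.
\end{definition}

A \emph{step} increases the head of a firing rule by $1$. A point is
\emph{reachable} if it arises from $(-U,\dots,-U)$ by a sequence of steps. Its
entries are then at most $U+1$, so every sequence of steps is finite.

If a rule with head $z_i$ fires at $z$, then it also fires at every $z'\ge z$
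with $z'_i=z_i$. By induction, reachable points lie below all stable points.
Thus there is a least stable point, and it is the only reachable stable point.

\begin{lemma}\label{lem:rules}
For fixed $S$, the least stable point of a rule system can be computed in
polynomial time.
\end{lemma}

\begin{proof}
Let $L\ge\max(n,2)$ be the input length, and put $\lambda=1+L^{-2\kappa-1}$.
The algorithm works in phases. Each phase starts at a reachable point $a$, the
first one at $(-U,\dots,-U)$. Let $\Omega$ be the set of integer points
$z\ge a$ such that
\begin{enumerate}
\item every cap and every guard has the same truth value at $z$ as at $a$;
\item for each $i$, either $z_i=a_i=0$, or $a_i\neq0$ and
$\lambda^{-1}\le z_i/a_i\le\lambda$.
\end{enumerate}
Note that $a\le z'\le z\in\Omega$ implies $z'\in\Omega$. The phase will find a
reachable point that is stable or lies outside $\Omega$.

\emph{Critical comparisons.} Call a comparison of $z_i$ with $cz_j$
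\emph{critical} if $a_ia_j>0$ and $\lambda^{-1}\le a_i/(ca_j)\le\lambda$. All
other comparisons have a constant truth value on $\Omega$. Indeed, signs are
constant on $\Omega$, which deals with the case $a_ia_j\le0$. If $a_ia_j>0$,
then $z_i/a_i$ and $z_j/a_j$ lie both in $[1,\lambda]$ or both in
$[\lambda^{-1},1]$. So $z_i/(cz_j)$ differs from $a_i/(ca_j)$ by a factor of at
most $\lambda$, and it cannot reach $1$ unless the comparison is critical.

View the critical comparisons as the edges of a multigraph on the variables.
Along a cycle, multiply the ratios $c$ or their inverses, according to the
direction in which the edges are traversed. The entries of $a$ cancel around
the cycle, so the product $\rho$ satisfies
\[|\log\rho|\le n\log\lambda<L^{-2\kappa}.\]
Moreover, $\rho$ is a positive $S$-unit whose exponents are at most $L^2$ in
absolute value. Theorem~\ref{thm:baker} gives $\rho=1$.

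Using a spanning forest and clearing denominators, we can therefore compute
$S$-units $\mu_1,\dots,\mu_n\in\N$ of polynomial size with $\mu_j=c\mu_i$ for
every critical comparison of $z_i$ with $cz_j$. In the coordinates
$y_i=\mu_iz_i$, such a comparison reads $y_i<y_j$ or $y_i\le y_j$.

\emph{One phase.} Discard every rule that has a cap, guard, or non-critical
comparison that is false at $a$. In the other rules keep only the critical
comparisons. This yields order rules. On $\Omega$ the discarded rules do not
fire, and each remaining rule fires exactly when its order rule does.

Consider the sweep of the order rules that starts at $a$, and identify points
in the two systems of coordinates. An increase of $y_i$ by $\mu_i$ that starts
in $\Omega$ is a step of the rule system. Hence all intermediate points of the
sweep are reachable, up to and including the first one outside $\Omega$.

Let $T=(U+2)\max_i\mu_i$, and compute $y(T)$ by Lemma~\ref{lem:sweep}. If this
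point is in $\Omega$, then it is reachable, so $y_i(T)\le(U+1)\mu_i<T$ for all
$i$. By~\eqref{eq:unsettled} all variables have settled. By
Lemma~\ref{lem:sweep} the point is stable, and we return it. Otherwise, find by
binary search the last $t$ with $y(t)\in\Omega$. Simulate round $t$ until the
first point outside $\Omega$ appears, and start the next phase there.

\emph{The number of phases.} Every phase but the last ends by violating
condition~1 or condition~2. The variables never decrease, so each cap and each
guard changes its truth value at most once in the whole run. If $z_i$ violates
condition~2, then it reaches or leaves $0$, or it is negative and its absolute
value shrinks by a factor greater than $\lambda$, or it is positive and grows
by such a factor. This happens at most $2+2\log_\lambda(U+1)$ times for each
$i$. So there are $O(L^{2\kappa+3})$ phases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prop}]
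We may assume that every variable occurs in a constraint. Choose $U\in\N$ of
polynomial size with $B_0\subseteq[-U,U]^n$. A \emph{literal} is a term $x_i$
or $-x_i$. A box is determined by the minima of its $2n$ literals.

Split each disjunct of a constraint into at most $3^k$ \emph{cells} by
specifying, for each variable of the constraint, whether it is negative, zero,
or positive. In a cell, an atom with a ratio is either decided by the signs, or
it compares the absolute value of one variable with a positive multiple of that
of another. Drop the decided atoms that are true and the cells with a decided
atom that is false.

Let $u=\pm x_i$ be a literal of a variable of the constraint. For each cell we
can choose literals $u_j=\pm x_j$, for the variables of the constraint, such
that $u_i=u$ and either $u_j=|x_j|$ on the cell for all $j$, or $u_j=-|x_j|$
for all $j$. Over the integers the cell is then a conjunction of conditions
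\[u_j\ge cu_h,\qquad u_j>cu_h,\qquad u_j\ge d,\qquad u_j\le d,\]
with positive $S$-units $c$ and integers $d$.

We build a rule system. It has a variable $\ell_u$ for each literal $u$. For
each constraint, each literal $u=\pm x_i$ of one of its variables, and each of
its cells $C$, it has fresh variables $w^C_j$. These stand for the values of
the $u_j$ at a support. The rules are as follows; the cap at $U$ is not shown.
\begin{enumerate}
\item[(R1)] With head $\ell_u$: the rule $\ell_u\le b-1$, where $b$ is the
minimum of $u$ on $B_0$.
\item[(R2)] With head $w^C_j$: the rule $w^C_j<\ell_{u_j}$; and for each
condition $u_j\ge cu_h$, $u_j>cu_h$, or $u_j\ge d$ of $C$, the rule
$w^C_j<cw^C_h$, $w^C_j\le cw^C_h$, or $w^C_j\le d-1$, respectively.
\item[(R3)] With head $w^C_i$: for each $j$, the rule
$w^C_j+\ell_{-u_j}\ge1$; and for each condition $u_j\le d$ of $C$, the rule
$w^C_j\ge d+1$.
\item[(R4)] With head $\ell_u$: for each constraint that involves $x_i$, the
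rule $\bigwedge_C(\ell_u<w^C_i)$, where $C$ ranges over its cells.
\end{enumerate}

A consistent box $B\subseteq B_0$ gives a stable point. Let $\ell_u$ be the
minimum of $u$ on $B$. For each constraint and literal, choose a support at
which $u=\ell_u$, and a cell $C$ that contains it. Let $w^C$ record this
support, and set the variables of the other cells to $U+1$. Then no rule fires.

Conversely, consider a stable point with $\ell_u\le U$ for all $u$. Fix a
constraint and one of its literals $u=\pm x_i$. By (R4) there is a cell $C$
with $w^C_i\le\ell_u\le U$. By (R3), $w^C$ satisfies the conditions $u_j\le d$
of $C$, and $w^C_j\le-\ell_{-u_j}\le U$ for all $j$. By (R2), it then satisfies
the other conditions of $C$, and $w^C_j\ge\ell_{u_j}$ for all $j$. Thus the
intervals described by the $\ell_u$ are non-empty, and $w^C$ gives a support
with $u=\ell_u$. So these intervals form a consistent box, which lies in $B_0$
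by (R1).

Compute the least stable point by Lemma~\ref{lem:rules}. If some $\ell_u$
exceeds $U$, then $B_0$ contains no consistent box. Otherwise the $\ell_u$
describe a consistent box in $B_0$, and by minimality it contains all others.
\end{proof}

\subsection{Why Homogeneous, and Why Fixed Primes?}

The algorithm needs homogeneous comparisons and a fixed set of primes, and the
degree of its running time depends on that set. Under standard complexity
assumptions, none of these three features can simply be dropped.

\begin{proposition}\label{prop:limits}
\begin{enumerate}
\item The CSP over $\Z$ for the min-closed relations $y=2x$, $x\ge\min(y,z)$
and $y=x+1$ is NP-hard.
\item Without the bound $\Delta$, the problem in Corollary~\ref{cor:ip} is
NP-hard.
\item Suppose that there is a $\gamma\ge1$ such that each problem in
Theorem~\ref{thm:csp} can be solved in time $O(L^\gamma)$ on inputs of length
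$L$. Then, for every fixed $r$, one can decide in time $O(N^{4\gamma})$ whether
a graph with $N$ vertices has an $r$-clique.
\end{enumerate}
\end{proposition}

The conclusion of the third item contradicts the exponential time hypothesis;
see~\cite{CHKX}.

\begin{proof}
Let $X_1,\dots,X_m\subseteq\Z$ be unbounded above. Then $x\in\bigcup_jX_j$ if
and only if there are $y_j\in X_j$ with $x\le y_j$ for all $j$ and
$x\ge\min(y_1,\dots,y_m)$. Both kinds of inequality can be written with the
relation $x\ge\min(y,z)$. So we can express such unions.

For the first item, bit $j$ of $x$ equals $b$ if and only if
$2^j(2v+b)\le x<2^j(2v+b+1)$ for some integer $v$. This takes $O(j+1)$
constraints. Unions of these sets express the clauses of a 3-SAT instance on
the bits of $x$.

For the second item, it is NP-hard to decide, given rationals $\alpha_i$, a
rational $0<\varepsilon<1$ and $N\in\N$, whether there is an integer
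$1\le q\le N$ such that every $q\alpha_i$ is within $\varepsilon$ of an
integer~\cite{Lagarias}. Let $D$ be a common denominator of $\varepsilon$ and
the $\alpha_i$, and let $K=DN$. Impose
\[K+1\le x\le K+N,\qquad
(\alpha_i-\varepsilon/K)x\le y_i\le(\alpha_i+\varepsilon/K)x ,\]
together with redundant bounds on the $y_i$. We have
$\varepsilon<\varepsilon x/K<\varepsilon+1/D$, so the inequalities for $y_i$
say that $|y_i-\alpha_ix|\le\varepsilon$. As $K\alpha_i\in\Z$, the feasible
values of $x-K$ are exactly the required integers $q$.

For the third item, let $p_1,q_1,\dots,p_r,q_r$ be the first $2r$ primes, and
let $R-1$ be their product. The language consists of $x=1$, $x<y$,
$x\ge\min(y,z)$, and multiplication by each of these primes. For a vertex
$v\in\{1,\dots,N\}$, let $m_{i,v}$ be the least power of $p_i$ that is at least
$R^v$, times the least power of $q_i$ that is at least $R^{N-v}$. Require that
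$1\le x<R^{rN+1}$ and, for all $i<j$, that $m_{i,v}m_{j,w}$ divides $x$ for
some pair $(v,w)$ of adjacent vertices. By Example~\ref{ex:const} this takes
$O(N^3)$ constraints for fixed $r$.

A clique $v_1,\dots,v_r$ gives the solution $x=\prod_im_{i,v_i}$, because
$R^N\le m_{i,v}<p_iq_iR^N$. Conversely, $\lcm(m_{i,v},m_{i,v'})\ge R^{N+1}$ for
$v\ne v'$. So, for $r\ge2$, a solution is divisible by exactly one $m_{i,v}$
for each $i$, and these vertices form a clique.
\end{proof}

\section{Complexity of Submodular Integer Valued Constraints}\label{sect:vcsp}

The points at which a submodular function is finite form a max-closed relation.
So Theorem~\ref{thm:csp} decides whether a submodular PLH instance with integer
variables has an assignment of finite cost. We now determine for which ratios
the cost can also be minimised.

\begin{theorem}\label{thm:vcsp}
Let $G$ be a subgroup of the multiplicative group of $\Q$. Let $\Gamma_G$
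consist of $\chi_\Z$ and all submodular PLH cost functions that have a
presentation with ratios in $G$.
\begin{enumerate}
\item If $G\subseteq\{1,-1\}$, then $\vcsp(\Gamma)$ is in P for every finite
$\Gamma\subseteq\Gamma_G$.
\item Otherwise, $\vcsp(\Gamma)$ is NP-complete for some finite
$\Gamma\subseteq\Gamma_G$. For any $c\in G$ with $c>1$, one can take $\chi_\Z$,
the relations $x<y$, $x\le y$, $y=cx$, and the unary cost functions $x$ and
$-x$. Hardness holds even if all variables are integers.
\end{enumerate}
\end{theorem}

The first item extends the sampling method of~\cite{BMV}. The second should be
compared with two polynomial cases of mixed-integer linear optimisation:
difference constraints~\cite{Zambelli}, and mixing sets with divisible
capacities~\cite{CZ}. The next lemma shows that order constraints between
multiples of divisible moduli already give a hard problem.

\begin{lemma}\label{lem:hard}
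Fix an integer $p\ge2$. The following problem is NP-hard. We are given
variables $v$, each ranging over a set $p^{k}\Z$ with $k=k(v)\ge0$ in unary,
constraints $v<v'$ and $v\le v'$, and an affine function $\Phi$ with integer
coefficients. Is there a feasible point with $\Phi\le0$?
\end{lemma}

\begin{proof}
We reduce from the question whether a graph on $\{0,\dots,n-1\}$ has an
independent set of size $m$. The set is encoded by the non-zero digits of an
integer variable $x$ in base $p$, where digit $k$ of $x$ is
$\lfloor x/p^k\rfloor\bmod p$.

A \emph{$k$-gap} is a pair $(v,v')$ of variables that are constrained to lie in
$p^k\Z$ and to satisfy $v<v'$. Its \emph{excess} is the non-negative integer
$v'-v-p^k$. We introduce
\begin{itemize}
\item for $0\le k\le n$, a $k$-gap $(a_k,a_k')$ with $a_k\le x<a'_k$;
\item for $0\le k<n$, a $k$-gap $(a_{k+1},r_k)$, and a $(k+1)$-gap $(s'_k,s_k)$
with $s'_k<a_k\le s_k$;
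\item for $0\le k<n$, integers $y_k\le\min(x,r_k)$ and $z_k\le\min(x,s_k)$;
\item for each edge $\{j,k\}$ with $j<k$, a $j$-gap $(e,e')$ with
$e\in p^{j+1}\Z$ and $e\le z_k<e'$.
\end{itemize}
Let $E$ be the sum of all excesses, and define
\begin{gather*}
\beta_k=(s_k-a_{k+1})/p^{k+1},\qquad F_k=x+a_{k+1}+p^k\beta_k-y_k-z_k,\\
\Phi=11n^2p^nE+(n+1)\sum_kF_k+m-\sum_k\beta_k .
\end{gather*}
All of these are affine functions with integer values at feasible points.
Multiplying $\Phi$ by $p^n$ makes its coefficients integral.

Suppose that $E\ge1$. Every gap has length at most $W:=2p^nE$. Hence
$x-W\le a_k\le x$ and $-W\le s_k-a_{k+1}\le2W$. It follows that $\beta_k\le W$
and $F_k\ge-2W$, so $\Phi\ge11n^2p^nE-5n^2W>0$.

Suppose that $E=0$. Then $a_k$ is $x$ rounded down to a multiple of $p^k$, the
value $s_k$ is $a_k$ rounded up to a multiple of $p^{k+1}$, and
$r_k=a_{k+1}+p^k$. There are two cases:
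\[
\begin{array}{c|ccc}
\text{digit $k$ of $x$}&\beta_k&\min(x,r_k)&\min(x,s_k)\\\hline
\text{zero}&0&x&a_{k+1}\\
\text{non-zero}&1&a_{k+1}+p^k&x
\end{array}
\]
In both cases the two minima add up to $x+a_{k+1}+p^k\beta_k$. So $F_k\ge0$,
with equality if and only if $y_k$ and $z_k$ equal these minima.

Therefore $\Phi\le0$ holds if and only if $E=0$, all $F_k$ vanish, and
$I=\{k\mid\beta_k=1\}$ has at least $m$ elements. In that case $z_k=x$ for
$k\in I$. The gap of an edge $\{j,k\}$ with $j<k$ forces digit $j$ of $z_k$ to
be zero, so $I$ is independent.

Conversely, let $I$ be an independent set of size $m$. Put
$x=\sum_{k\in I}p^k$, and give $a_k,r_k,s_k,y_k,z_k$ the values just described.
For an edge $\{j,k\}$ with $j<k$, digit $j$ of $z_k$ is zero: either $z_k=x$
and $j\notin I$, or $z_k=a_{k+1}$. So all gaps can be chosen with excess $0$,
and then $\Phi=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vcsp}]
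For the second item, the listed cost functions are submodular, and the problem
is in NP by Lemma~\ref{lem:small}. Write $c=p/q$ in lowest terms and take an
instance of Lemma~\ref{lem:hard}. We expand its coefficients in the rational
base $c$ (cf.~\cite{AFS}). An integer $w\ge0$ equals $(w\bmod p)+cw'$, where
$w'=q\lfloor w/p\rfloor\le w/c$. By iteration, there is a polynomially bounded
$N$ such that every coefficient of $\Phi$ has the form
$\pm\sum_{j=0}^Nd_jc^j$ with digits $0\le d_j<p$.

Replace each variable $v\in p^k\Z$ by integer variables $v_{-k},\dots,v_N$ with
$v_{j+1}=cv_j$. The possible values of $v_0$ are exactly the multiples of
$q^Np^k$, so $v_0$ can stand for $q^Nv$. Impose the order constraints on the
variables $v_0$. Represent the term of $v$ in $\Phi$ by $d_j$ summands
$\pm v_j$ for each $j$. The total cost is $q^N$ times the linear part of
$\Phi$, and the threshold $-q^N\Phi(0)$ completes the reduction.

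For the first item, take an instance with $n$ variables, and let
$X=\frac1M\Z\cap[-U,U]$ as in Lemma~\ref{lem:small}. Let $A_0$ consist of $0$,
$U$, and the absolute values of the constants in the presentations of $\Gamma$.
Let $A_1$ consist of $A_0$ and all integers within distance $n$ of $A_0$.
Suppose that some point of $X^n$ has finite cost. Among the points of least
cost choose one, $a$, that minimises $\sum_i|a_i|$.

For $\delta\in\{1,1/M\}$, join $i$ and $j$ if $|a_i|$ and $|a_j|$ differ by at
most $\delta$. Let $J$ be a connected component in which every $|a_j|$ has
distance more than $\delta$ from $A_0$. If $\delta=1/M<1$, assume also that no
$a_j$ with $j\in J$ is an integer. Adding $\delta$ to all $|a_j|$ with
$j\in J$, or subtracting it from all of them, preserves all atoms, the
integrality constraints, and membership in $X$. The two changes of the cost are
opposite, so by optimality both are zero. This contradicts the choice of $a$.
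Hence there is no such component.

With $\delta=1$ we conclude that every $|a_i|$ is within $n$ of $A_0$. With
$\delta=1/M$ we then conclude that every $|a_i|$ is within $n/M$ of $A_1$. Only
$O(n^2)$ elements of $X$ have this property. On this finite totally ordered
domain the instance is submodular. Its minimum therefore equals the value of
its basic linear programming relaxation~\cite{KTZ}, which has polynomial size.
\end{proof}

\section{Maximal Tractability and a Dichotomy}\label{sect:dich}

We show that, over the positive integers and in the presence of order and
doubling, Theorem~\ref{thm:csp} covers all tractable languages of PLH
relations, unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{thm:dich}
Let $\Gamma$ be a finite set of restrictions to $\N$ of PLH relations, and
suppose that $\Gamma$ contains $x=1$, $x<y$, $x\le y$ and $y=2x$. If $\max$,
$\min$ or $\med$ is a polymorphism of $(\N;\Gamma)$, then $\csp(\N;\Gamma)$ is
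in P. Otherwise it is NP-complete.
\end{theorem}

We use two classical results. First, a relation that is preserved by all
polymorphisms of a finite structure is definable in it by an existentially
quantified conjunction of atomic formulas~\cite{Geiger}. Second, a clone of
monotone idempotent Boolean operations either consists of projections or
contains $\max$, $\min$ or $\med$~\cite{Post}. Here $f$ is \emph{idempotent} if
$f(x,\dots,x)=x$, and a \emph{clone} is a set of operations that contains the
projections and is closed under composition.

\begin{lemma}\label{lem:local}
Let $g\in\{\max,\min,\med\}$. Let $f$ be a monotone idempotent operation on
$\{1,\dots,N\}$ that agrees with $g$ on every set $\{a,a+1\}$. Then the clone
generated by $f$ contains $g$.
\end{lemma}

\begin{proof}
Let $g=\max$; the case $g=\min$ is symmetric. By monotonicity,
$\min(x,y)<f(x,y)\le\max(x,y)$ for $x\ne y$. Let $h(x,y)$ be the result of
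applying $x\mapsto f(x,y)$ to $x$ a total of $N$ times. Then $h(x,y)=y$ if
$x\le y$, and $y<h(x,y)\le x$ if $x>y$. The map $(x,y)\mapsto(h(y,x),h(x,y))$
thus keeps the larger of two distinct entries and moves the smaller one
strictly towards it. After $N$ iterations both entries equal $\max(x,y)$.

Let $g=\med$. We show by induction on $d$ that the clone contains an operation
$m$ that agrees with $\med$ on all sets $\{x,y\}$ with $|x-y|\le d$. For $d=1$
take $f$. Suppose that $m$ works for $d$. For $x\ne y$, let $J(x,y)$ be the set
of integers between $x$ and $y$, including $x$ and excluding $y$. Since $m$ is
monotone and agrees with $\med$ on consecutive integers, it has the following
property.
\begin{quote}
If two arguments lie in $J(x,y)$ and the third lies in $J(x,y)\cup\{y\}$, then
the value of $m$ lies in $J(x,y)$.
\end{quote}
For $0<|x-y|\le d+1$, say that a triple has \emph{type $i$} if it has $y$ in
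position $i$ and $x$ in the other two positions. Define $m_i$ as follows:
replace the $i$-th entry of the triple by the value of $m$ on the triple, do
this $N$ times, and return that entry. By the displayed property, $m_i$ returns
$x$ on type $i$, and an element of $J(x,y)$ on the other types.

For $\{i,j,k\}=\{1,2,3\}$ with $i<j$, let $h_k=m(\pi_k,m_i,m_j)$, where $\pi_k$
is the $k$-th projection. On type $k$ its value lies in $J(x,y)$. On types $i$
and $j$, two of the three inner values are $x$ and the third lies in $J(x,y)$,
hence within $d$ of $x$. So $h_k$ returns $x$ on these two types. For the same
reason $m(h_1,h_2,h_3)$ returns $x$ on all three types, which completes the
induction.

For $d=N$ we obtain a monotone $m$ that returns the repeated value whenever two
arguments are equal. If $x\le y\le z$, then
$y=m(x,y,y)\le m(x,y,z)\le m(y,y,z)=y$. The same argument applies to the other
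orders of the arguments, so $m=\med$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
The condition $x>0$ is PLH. So tractability follows from the second item of
Theorem~\ref{thm:csp}, and membership in NP from Lemma~\ref{lem:small}.

Suppose that none of the three operations is a polymorphism. Choose $N\ge2$
such that all three failures are witnessed by tuples with entries at most $N$.
Let $\mathfrak B$ be the substructure of $(\N;\Gamma)$ induced on
$\{1,\dots,2N\}$. By Example~\ref{ex:const} we can express $x\le2N$, so
$\csp(\mathfrak B)$ reduces to $\csp(\N;\Gamma)$.

Let $f$ be an $r$-ary polymorphism of $\mathfrak B$. It is monotone because it
preserves $\le$. It is idempotent because $x\mapsto f(x,\dots,x)$ is a strictly
increasing map of a finite chain to itself. For $1\le a<2N$, define a Boolean
operation by
\[f_a(e_1,\dots,e_r)=f(a+e_1,\dots,a+e_r)-a .\]
Since $f$ preserves $<$, we have $f_1\le f_2\le\dots\le f_{2N-1}$. If $a<N$ and
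$f_a(e)=0$, then monotonicity and preservation of doubling give
\[f(2a+e_1,\dots,2a+e_r)\le f(2a+2e_1,\dots,2a+2e_r)=2a ,\]
so $f_{2a}(e)=0$. Hence $f_{2a}\le f_a\le f_{a+1}\le f_{2a}$ for $a<N$, and
therefore $f_1=\dots=f_N$.

As $f$ ranges over the polymorphisms of $\mathfrak B$, the operations $f_1$
form a clone of monotone idempotent Boolean operations. Suppose that this clone
contains some $g\in\{\max,\min,\med\}$. By Lemma~\ref{lem:local}, some
polymorphism of $\mathfrak B$ then agrees with $g$ on $\{1,\dots,N\}$, contrary
to the choice of $N$. So every polymorphism acts as a projection on $\{1,2\}$.
It follows that the relation $\{(2,1,1),(1,2,1),(1,1,2)\}$ is definable in
$\mathfrak B$ by an existentially quantified conjunction. Thus the NP-hard
problem 1-in-3-SAT~\cite{Schaefer} reduces to $\csp(\mathfrak B)$.
\end{proof}

\section{Conclusion and Outlook}\label{sect:concl}

Integrality separates the two tractability results of~\cite{BMV}. Finite
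max-closed PLH languages stay in P, although their samples can become
exponential. Submodular PLH languages can become NP-hard as soon as a ratio
other than $\pm1$ is available.

Our hardness proof uses unbounded linear costs. We do not know the complexity
of submodular PLH cost functions over $\Z$ that take only finitely many values.
An example is the function that forbids $x>y$ and charges $1$ for $x=y$, used
together with $y=2x$ and constants.

It would also be interesting to extend Theorem~\ref{thm:dich} from $\N$ to
$\Z$. The proof does not carry over. The operation that returns $\max(x,y)$ if
$x+y\ge0$, and $\min(x,y)$ otherwise, preserves $1$, $<$, $\le$ and doubling,
but it acts differently on positive and on negative numbers.
Theorem~\ref{thm:prop} needs no closure assumption, so it is available for such
languages too.

Finally, our running time depends on the constant $\kappa$ of Baker's theorem.
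By Proposition~\ref{prop:limits}, the degree must grow with the number of
primes under the exponential time hypothesis. Is there an algorithm whose
degree is linear in that number?

\end{document}
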